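# Polynomial-Time Instance-Dependent Policy Identification in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of an $\varepsilon$-optimal policy in an episodic linear Markov decision process (MDP). The best known instance-dependent guarantee is that of PEDEL, which enumerates exponentially many policies and pays for a reachability parameter $\kappa$. Wagenmaker and Jamieson (2022) asked whether these two drawbacks can be removed. We show that the first can and the second cannot. We introduce Perturbed Value Iteration with Design (PVID), which runs in time polynomial in the dimension $d$, the horizon $H$, the number of actions, $1/\varepsilon$ and $1/\delta$. Its leading term improves on that of PEDEL, and its additive term is linear in $1/\varepsilon$ and $1/\kappa$. It also satisfies a $\kappa$-free bound with leading term $\tilde O(d^2H^3/\varepsilon^2)$. Finally, we construct instances on which the leading term of PEDEL is $\tilde O(d/\varepsilon^2)$ but every algorithm needs $\Omega(d^{5/4}/\varepsilon^2)$ episodes. They show that the exponent of $1/\kappa$ in our bound is optimal.

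## 1 Introduction

Policy identification is the pure exploration problem of reinforcement learning: a learner interacts with an unknown MDP and must return a near-optimal policy after as few episodes as possible. A standard model for large state spaces is the linear MDP (Jin et al. 2020), where rewards and transitions are linear in known features. Its minimax regret is nearly attained in polynomial time (He et al. 2023). However, an instance can be far easier than the worst case, for example when all good policies visit similar features.

Wagenmaker and Jamieson (2022) captured this with PEDEL, which chooses exploration policies by experimental design. To compete with the optimal policy, PEDEL enumerates a policy class of size exponential in $d$. Its bound also contains a polynomial in the inverse of a reachability parameter. Its authors left open whether a similar guarantee is possible with efficient computation and without this parameter.

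Later work does not answer this question. Taupin, Jedra, and Proutiere (2022) give a bound that adapts to the instance only through the minimum gap. For tabular MDPs, Al-Marjani, Tirinzoni, and Kaufmann (2023) showed that PEDEL nearly matches an instance-wise lower bound, and Narang et al. (2024) sharpened it by estimating differences between policies, again by enumeration. The efficient algorithm of Kone and Jamieson (2026) is tabular, and its optimality is asymptotic in $\delta$.

In bandits, enumeration can be avoided by calling a linear optimization oracle at Gaussian perturbations of an estimate. Katz-Samuels et al. (2020) compute Gaussian-width designs this way. Wang and Zhu (2022) use such calls to decide when to stop and what to sample, and Nakamura and Sugiyama (2024) do so for real-valued action sets. A linear MDP offers no such oracle. The feature expectations of its policies depend on the unknown transitions, and learning them to accuracy $\varepsilon$ already costs $\mathrm{poly}(d,H)/\varepsilon^2$ episodes.

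In this study, we show that $\tilde O(\mathrm{poly}(d,H)/\varepsilon)$ episodes suffice to build an oracle that is $\varepsilon$-accurate on the small neighborhood where the perturbations lie. PVID solves the design problem using only the values this oracle returns. We also prove two lower bounds: one concerns the leading term, and the other shows that reachability cannot be dropped.

## 2 Problem Formulation

The MDP has horizon $H$, a fixed initial state $s_1$, a separate state space of arbitrary size at each step, and at most $A$ actions per state. The learner knows features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$. At step $h$ the mean reward is $\langle\phi(s,a),\theta_h\rangle\in[0,1]$, and for bounded $f$,
$$P_hf(s,a):=\mathbb E[f(s_{h+1})\mid s,a]=\langle\phi(s,a),\mu_hf\rangle .$$
The vector $\theta_h$ and the linear map $\mu_h$ are unknown, with $\|\theta_h\|\le\sqrt d$ and $\|\mu_hf\|\le\sqrt d\|f\|_\infty$. Given $(s,a)$, the reward noise is 1-sub-Gaussian and independent of the next state.

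Policies are Markov and may be randomized. Let $D=dH$, $\phi_h=\phi(s_h,a_h)$, $\theta=(\theta_h)_h\in\mathbb R^D$ and $\phi^\pi=(\mathbb E^\pi\phi_h)_h\in\mathbb R^D$. We write $\pi^*,V_h^*,Q_h^*$ for an optimal policy and the optimal value functions, and $\Delta(\pi)=\langle\phi^{\pi^*}-\phi^\pi,\theta\rangle$.

In each episode the learner plays a policy and observes the trajectory. Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. An algorithm is *$(\varepsilon,\delta)$-correct* if, on every instance and with probability at least $1-\delta$, it stops and returns $\hat\pi$ with $\Delta(\hat\pi)\le\varepsilon$. Its sample complexity $\tau$ is the number of episodes played.

A *design* $\nu$ is a distribution over policies. Let $\mathcal E_h$ be the smallest subspace that contains $\phi_h$ almost surely under every policy. The *reachability* is
$$\kappa=\min_h\ \sup_\nu\ \min_{v\in\mathcal E_h,\ \|v\|=1}\mathbb E^\nu\langle\phi_h,v\rangle^2 .$$
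It is always positive, since a finite mixture of policies has a second-moment matrix with range $\mathcal E_h$. PEDEL assumes $\mathcal E_h=\mathbb R^d$.

We write $[x]_a^b$ for $x$ clipped to $[a,b]$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### Technical Assumptions

A real arithmetic operation, a Gaussian draw and an evaluation of $\phi$ each take unit time. We assume no simulator, no optimization oracle and no knowledge of $\kappa$.

## 3 Lower Bounds of Policy Identification in Linear MDPs

We first define the hardness measures. Let $\sigma_h^2(s,a)=1+\mathrm{Var}(V^*_{h+1}(s_{h+1})\mid s,a)\in[1,H^2]$. Let $\Lambda(\nu)$ be block diagonal with blocks $\mathbb E^\nu[\phi_h\phi_h^\top/\sigma_h^2]$, and let $\Lambda^\circ(\nu)$ be the same matrix without the weights. Infima below range over designs whose blocks have range $\mathcal E_h$, and inverses are taken on these subspaces. Define
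$$F_*(x)=\sup_\pi\frac{|\langle\phi^\pi-\phi^{\pi^*},x\rangle|}{\Delta(\pi)+\varepsilon},$$
$$\Gamma=\inf_\nu\sup_\pi\frac{\|\phi^\pi-\phi^{\pi^*}\|^2_{\Lambda(\nu)^{-1}}}{(\Delta(\pi)+\varepsilon)^2},\qquad W=\inf_\nu\Big(\mathbb E_{X\sim\mathcal N(0,\Lambda(\nu)^{-1})}F_*(X)\Big)^2 .$$
Intuitively, $\Gamma$ is the cost of the hardest single comparison with $\pi^*$, and $W$ is the cost of making all comparisons at once. Let $\Gamma^\circ$ be $\Gamma$ with $\Lambda^\circ$ in place of $\Lambda$. The hardness measure of PEDEL, taken over all policies, is
$$\mathcal C=\sum_{h=1}^H\inf_\nu\sup_\pi\frac{\|\mathbb E^\pi\phi_h\|^2_{\Lambda_h^\circ(\nu)^{-1}}}{\max\{\Delta(\pi),\varepsilon\}^2}.$$
These quantities satisfy
$$\Gamma^\circ\le\Gamma\le H^2\Gamma^\circ,\qquad W\le dH\,\Gamma,\qquad \Gamma^\circ\le4H\,\mathcal C.\tag{1}$$
The bound on $W$ is Cauchy–Schwarz. The last bound follows by mixing the $H$ designs in $\mathcal C$ and using $\|u-v\|^2\le2\|u\|^2+2\|v\|^2$.

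### An Instance-Wise Lower Bound

Theorem 1 adapts the arguments of Fiez et al. (2019) and Al-Marjani, Tirinzoni, and Kaufmann (2023).

**Theorem 1.** *Suppose the reward noise is $\mathcal N(0,1)$, all mean rewards lie in $[1/4,3/4]$, and $\|\theta_h\|\le3\sqrt d/4$. For $\delta<1/4$, every $(\varepsilon,\delta)$-correct algorithm satisfies*
$$\mathbb E[\tau]\ge\Big(\frac{\Gamma^\circ}9-\frac{16H}\kappa\Big)\log\frac1{4\delta}.$$

### Necessity of the Reachability Term

**Theorem 2.** *Let $m\ge2$ be an integer, $d=m^4+1$ and $\varepsilon\le1/(64d)$. There is a family of linear MDPs with $H=2$, each satisfying $\mathcal C\lesssim\varepsilon^{-2}$ and $\kappa\ge\varepsilon^2/(6d)$, with the following property. No algorithm can, on every member and with probability at least $15/16$, return an $\varepsilon$-optimal policy within $m^5/(1000\varepsilon^2)$ episodes.*

In these instances the best design uses a rare but very informative state, and finding the way to that state is expensive. Take $\varepsilon=d^{-k}$ for a large constant $k$. It follows that, for $\delta=1/16$ and any $c>0$, no algorithm has sample complexity
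$$\mathrm{poly}\big(H,\log\tfrac d\varepsilon\big)\cdot d\,\mathcal C+\mathrm{poly}\big(d,H,\log\tfrac1\varepsilon\big)\big(\varepsilon^{-2+c}+\kappa^{-1+c}\big),\tag{2}$$
whatever its running time.

## 4 PVID Algorithm

In this section we describe PVID and then bound its sample complexity.

### Outline of the PVID Algorithm

Let $K=\lceil\log_2(2/\varepsilon)\rceil$ and $\lambda=C_2\log(\log(4dH/\varepsilon)/\delta)$. An input $q\in[1,\lambda]$ trades computation against episodes. PVID works in rounds with a doubling budget $n$, and sets
$$\ell=d^2\log n+\lambda,\qquad B=C_0H\ell,\qquad b=B^{-16}.$$
The absolute constants $C_1,c_0,C_0,C_2$ are fixed in this order, with $c_0$ small and the others large. The components of Algorithm 1 are defined below.

> **Algorithm 1 (PVID).** For each $n=2,4,8,\dots$ with $n\ge B^{22}/\varepsilon$:
> 1. Explore for $n$ episodes using (3). Compute $w^0$, $\bar V$, $R$ and $\alpha$. Set $z\leftarrow w^0$.
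> 2. For each stage $\gamma=2^K\varepsilon,\dots,4\varepsilon,2\varepsilon$:
>    - (a) Let $F$ be the norm (6). Set $\Lambda\leftarrow R$.
>    - (b) For $t=1,\dots,n$: compute $\pi_t$ by (8), play it, and add $\alpha_h\phi_h\phi_h^\top$ to block $h$ of $\Lambda$ for every $h$.
>    - (c) Estimate $\psi(\Lambda)$. If the estimate exceeds $c_0\sqrt{q/\lambda}$, go to the next $n$.
>    - (d) Play $\pi_1,\dots,\pi_n$ again and update $z$ by (9).
> 3. Return the greedy policy of $Q^z$.

#### Exploration

We start from $G_h=S_h=I$. In episode $t$, let
$$\omega_h(s,a)=\|\phi(s,a)\|_{S_h^{-1}},\qquad M_hf=S_h^{-1}\sum_{j<t}\frac{\phi_h^jf(s^j_{h+1})}{\omega_h^j},$$
where $\omega_h^j$ is the value that $\omega_h(s_h^j,a_h^j)$ had in episode $j$. It is positive, because $\langle\phi,\mu_h1\rangle=1$ forces $\phi\neq0$. With $U_{H+1}=0$ and $U_h=\max_aQ_h$, we compute
$$Q_h=\Big[\frac{\omega_h+\|\phi\|^2_{G_h^{-1}}}{2H}+\langle\phi,M_hU_{h+1}\rangle+\beta_h\omega_h\Big]_0^1,\quad \beta_h=C_1\Big(\sqrt{\ell\sum_{j<t}U_{h+1}(s_{h+1}^j)^2}+\ell\Big).\tag{3}$$
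We play the greedy policy, then add $\phi_h\phi_h^\top$ to $G_h$ and $\phi_h\phi_h^\top/\omega_h^t$ to $S_h$. After $n$ episodes, $G_h,S_h,\omega_h$ and $M_h$ are frozen.

The weights $1/\omega_h^j$ are a form of online $\ell_1$ Lewis weights (Braverman et al. 2020), and He et al. (2022) use similar weights against corruption. Here they give coverage at rate $1/n$. Wagenmaker et al. (2022) obtain coverage of this kind through a first-order regret algorithm.

Next, let $O_hf=G_h^{-1}\sum_j\phi_h^jf(s_{h+1}^j)$ and let $r_h^j$ be the observed rewards. With $\bar V_{H+1}=0$, we define reference values by
$$w_h^0=G_h^{-1}\sum_j\phi_h^jr_h^j+O_h\bar V_{h+1},\qquad\bar V_h=\max_a[\langle\phi,w_h^0\rangle]_0^H .$$
The rest of the round estimates the unknown vector $\bar w=(\theta_h+\mu_h\bar V_{h+1})_h$.

Let $R$ be block diagonal with blocks $R_h=G_h/B^3$, and write $|\phi|=\|\phi\|_{R_h^{-1}}$. We use variance weights, as in Zhou, Gu, and Szepesvári (2021), with a cutoff:
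$$\bar\sigma_h^2=1+\big[\langle\phi,O_h\bar V_{h+1}^2\rangle-\langle\phi,O_h\bar V_{h+1}\rangle^2\big]_0^{H^2},\qquad\alpha_h=\frac{[2-2|\phi|^2/b]_0^1}{\bar\sigma_h^2}.$$

#### The Planning Oracle

For $z\in\mathbb R^D$, let $V^z_{H+1}=0$ and
$$Q_h^z=\big[\langle\phi,\ z_h+M_h(V_{h+1}^z-\bar V_{h+1})\rangle\big]_{-1}^{H+1},\qquad V_h^z=\max_aQ_h^z.\tag{4}$$
This combines perturbed value iteration (Osband, Van Roy, and Wen 2016) with a reference value function (Sidford et al. 2018). Let $J(v)=\sup_\pi\langle\phi^\pi,v\rangle$. Lemma 7 shows that $V_1^z(s_1)$ equals $J(\theta+z-\bar w)$ up to an error of order $1/n$, for all $z$ near $\bar w$.

Let $\Delta_v(\pi)=J(v)-\langle\phi^\pi,v\rangle$, and define the seminorm
$$F_{v,\gamma}(x)=\sup_{\pi,\pi'}\frac{\langle\phi^\pi-\phi^{\pi'},x\rangle}{\Delta_v(\pi)+\Delta_v(\pi')+\gamma}.$$
Directly from the definitions,
$$F_{v,\gamma}(x)\le1\iff J(v+x)+J(v-x)-2J(v)\le\gamma.\tag{5}$$
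Thus it can be evaluated by a line search over runs of (4). Each stage uses the norm
$$F(x)=\max\big\{F_{\theta+z-\bar w,\gamma}(x),\ \|x\|_R/B\big\}.\tag{6}$$

#### Policy Selection Strategy

For $X\sim\mathcal N(0,\Lambda^{-1})$, let
$$\psi(\Lambda)=\big(\mathbb EF(X)^q\big)^{1/q},\qquad\Xi(\Lambda)=\frac1q\Big(\frac{\mathbb E[F(X)^qXX^\top]}{\mathbb EF(X)^q}-\Lambda^{-1}\Big).\tag{7}$$
Both are estimated by sampling (Lemma 9). The matrix $\Xi$ is the gradient of $\log\psi^{-2}$. In the manner of Wynn (1970), we play the policy that decreases $\psi$ fastest. Let $\hat\Xi_h$ be the $h$-th diagonal block of the estimate at the current $\Lambda$. Then $\pi_t$ is greedy for
$$Q_h=\big[\alpha_h\phi^\top\hat\Xi_h\phi+\langle\phi,M_hU_{h+1}\rangle\big]_0^{(H-h+1)b},\qquad U_h=\max_aQ_h,\quad U_{H+1}=0.\tag{8}$$
From the replayed episodes of step (d), we set $\hat\Lambda_h=R_h+\sum_j\alpha_h^j\phi_h^j\phi_h^{j\top}$ and
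$$z_h\leftarrow\hat\Lambda_h^{-1}\Big(R_hw_h^0+\sum_j\alpha_h^j\phi_h^j\big(r_h^j+\bar V_{h+1}(s^j_{h+1})\big)\Big).\tag{9}$$
All value functions are stored by their parameters and evaluated only at observed states.

### Sample Complexity Upper Bounds of the PVID Algorithm

**Theorem 3.** *There is $\mathsf P=\mathrm{poly}(d,H,\log\frac1\varepsilon,\log\frac1\delta)$ such that, for every $q\in[1,\lambda]$, the following holds with probability at least $1-\delta$. PVID returns an $\varepsilon$-optimal policy, runs in time $2^{O(q)}\mathrm{poly}(d,H,A,\frac1\varepsilon,\log\frac1\delta)$, and satisfies both*
$$\tau\lesssim\log\frac2\varepsilon\cdot\Big(\Gamma\lambda+\frac\lambda qW\Big)+\mathsf P\Big(\frac1\varepsilon+\frac1\kappa\Big)\tag{10}$$
*and*
$$\tau\lesssim\log\frac2\varepsilon\cdot\frac\lambda q\cdot\frac{dH^3(d+\log H+q)}{\varepsilon^2}+\frac{\mathsf P}\varepsilon.\tag{11}$$
*In particular, for $q=\lambda$ the running time is $\mathrm{poly}(d,H,A,\frac1\varepsilon,\frac1\delta)$ and the leading term of (10) is $\log\frac2\varepsilon\cdot(\Gamma\lambda+W)$.*

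#### Comparison to the Lower Bounds

Let $q=\lambda$ and $\log(1/\delta)\ge dH+\log\log(4dH/\varepsilon)$. By (1), the leading term of (10) matches that of Theorem 1 up to the factor $\log(2/\varepsilon)\sup\sigma_h^2$. Here $\sup\sigma_h^2\le H^2$, and it is constant when the optimal values are $O(1)$.

By (1) and (2), the term $1/\kappa$ in (10) cannot be replaced by $1/\kappa^{1-c}$ for any algorithm.

#### Comparison with Existing Works

Up to logarithms, PEDEL uses $H^4\mathcal C(dH^2+\log\frac1\delta)+\mathrm{poly}(d,H,\frac1\kappa,\log\frac1\delta)$ episodes to compete with the optimal policy, where $\mathcal C$ is evaluated on a cover of the policies. By (1), our leading term for $q=\lambda$ satisfies
$$\Gamma\lambda+W\lesssim H^3\mathcal C(dH+\lambda).$$
Moreover, $\mathsf P/\varepsilon\le\varepsilon^{-2}+\mathsf P^2$ and $\mathcal C\ge\varepsilon^{-2}$, so our additive term is absorbed by a bound of PEDEL's form. Our bound can be much smaller, because $\Gamma$ and $W$ involve only differences of feature expectations and the actual variances. On the other hand, PEDEL also accepts an arbitrary finite policy class, which PVID does not.

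The leading term $\tilde O(d^2H^3/\varepsilon^2)$ of (11) is the rate corresponding to the minimax regret (He et al. 2023).

## 5 Conclusion

We gave a polynomial-time algorithm for linear MDPs that improves on the instance-dependent guarantee of PEDEL. We also showed that a reachability term is unavoidable in such a guarantee, and determined its exponent.

Some limitations remain. The polynomial $\mathsf P$ is large, and we have not shown that $W$ or the variance factor is necessary on every instance. Running time polynomial in $\log(1/\delta)$ is obtained with $q=1$, but then $W$ is multiplied by $\lambda$.

## References

- Abbasi-Yadkori, Pál, and Szepesvári. 2011. Improved algorithms for linear stochastic bandits. NeurIPS.
- Al-Marjani, Tirinzoni, and Kaufmann. 2023. Towards instance-optimality in online PAC reinforcement learning. arXiv:2311.05638.
- Audibert, Bubeck, and Lugosi. 2014. Regret in online combinatorial optimization. Math. Oper. Res.
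- Braverman et al. 2020. Near optimal linear algebra in the online and sliding window models. FOCS.
- Fiez, Jain, Jamieson, and Ratliff. 2019. Sequential experimental design for transductive linear bandits. NeurIPS.
- Freedman. 1975. On tail probabilities for martingales. Ann. Probab.
- He, Zhao, Zhou, and Gu. 2023. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML.
- He, Zhou, Zhang, and Gu. 2022. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS.
- Jin, Yang, Wang, and Jordan. 2020. Provably efficient reinforcement learning with linear function approximation. COLT.
- Katz-Samuels, Jain, Karnin, and Jamieson. 2020. An empirical process approach to the union bound. NeurIPS.
- Kaufmann, Cappé, and Garivier. 2016. On the complexity of best-arm identification in multi-armed bandit models. JMLR.
- Kone and Jamieson. 2026. Optimal posterior sampling for policy identification in tabular Markov decision processes. arXiv:2605.03921.
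- Nakamura and Sugiyama. 2024. Thompson sampling for real-valued combinatorial pure exploration of multi-armed bandit. AAAI.
- Narang, Wagenmaker, Ratliff, and Jamieson. 2024. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856.
- Osband, Van Roy, and Wen. 2016. Generalization and exploration via randomized value functions. ICML.
- Sidford, Wang, Wu, Yang, and Ye. 2018. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS.
- Taupin, Jedra, and Proutiere. 2022. Best policy identification in linear MDPs. arXiv:2208.05633.
- Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Wagenmaker, Chen, Simchowitz, Du, and Jamieson. 2022. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. ICML.
- Wagenmaker and Jamieson. 2022. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. NeurIPS.
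- Wang and Zhu. 2022. Thompson sampling for (combinatorial) pure exploration. ICML.
- Wynn. 1970. The sequential generation of D-optimum experimental designs. Ann. Math. Statist.
- Zhou, Gu, and Szepesvári. 2021. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT.

## A Proof of Theorem 1

Let $\lambda_0=\log\frac1{4\delta}$ and assume $T=\mathbb E\tau<\infty$. The expected Gram matrix of the algorithm is $T\Lambda^\circ(\nu)$ for some design $\nu$. Put $\Sigma=T\Lambda^\circ(\nu)+16\lambda_0I$. Fix $\pi$ with $u=\phi^\pi-\phi^{\pi^*}\ne0$, and let $g=\Delta(\pi)+\varepsilon$. We claim that $\|u\|_{\Sigma^{-1}}^2\le9g^2/\lambda_0$. Suppose not.

**Step (1): Two alternatives.** Let $x=3g\Sigma^{-1}u/\|u\|^2_{\Sigma^{-1}}$. Then $\langle u,x\rangle=3g$ and $\|x\|^2_\Sigma<\lambda_0$. Hence $\|x\|<1/4$, and $\theta\pm x$ are valid instances. The KL divergence from the law of the observations under $\theta$ to their law under either alternative is at most $\|x\|_\Sigma^2/2<\lambda_0/2$.

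**Step (2): Disjoint answers.** Let $Y=\langle\phi^{\hat\pi}-\phi^{\pi^*},x\rangle$. If $\hat\pi$ is $\varepsilon$-optimal for $\theta+x$, comparison with $\pi$ gives $Y\ge2g$. If it is $\varepsilon$-optimal for $\theta-x$, comparison with $\pi^*$ gives $Y\le\varepsilon\le g$.

One of these two events has probability at most $1/2$ under $\theta$, and it has probability at least $1-\delta$ under its alternative. By the change-of-distribution inequality (Kaufmann, Cappé, and Garivier 2016, Lemma 1), the divergence is at least the binary divergence $\mathrm{kl}(1/2,1-\delta)\ge\lambda_0/2$. This contradiction proves the claim.

**Step (3): Removing the regularizer.** For any $\kappa'<\kappa$, a mixture $\nu_0$ of $H$ designs satisfies $I\preceq(H/\kappa')\Lambda^\circ(\nu_0)$ on $\bigoplus_h\mathcal E_h$. This subspace contains every $u$ and is invariant under $\Sigma$. On it, $\Sigma\preceq(T+16\lambda_0H/\kappa')\Lambda^\circ(\nu')$ for a mixture $\nu'$ of $\nu$ and $\nu_0$. The claim now gives $\Gamma^\circ\le9(T+16\lambda_0H/\kappa')/\lambda_0$. Let $\kappa'\uparrow\kappa$. ∎

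## B Proof of Theorem 2

**Step (1): The instances.** Let $L=m^3$, $k=mL=m^4$ and $p=\varepsilon^2$. Instances are indexed by $x\in[m]^L$ and $y\in\{\pm1\}^k$, and all reward noise is $\mathcal N(0,1)$. Step 2 has a *common* state and a *rare* state.

At $s_1$, action $a_0$ has feature $e_0$ and mean reward 1, and leads to the common state. The other actions form a multi-task bandit, as in Audibert, Bubeck, and Lugosi (2014). Action $a\in[m]^L$ has feature $L^{-1/2}\sum_ie_{i,a_i}$ and mean reward 0. It leads to the rare state with probability
$$\frac pL\sum_{i=1}^L\Big(\frac1m+\mathbf 1[a_i=x_i]\Big)\in\Big[\frac pm,2p\Big],$$
and otherwise to the common state.

At step 2, let $\theta_2=\sqrt2(1/2,y/4)$.

- The rare state has $2k$ actions, with features $(1,\pm e_j)/\sqrt2$ and mean rewards $1/2\pm y_j/4$.
- The common state has actions $v\in\{\pm1\}^k$, with features $(1,64\varepsilon v/k)/\sqrt2$ and mean rewards $1/2+16\varepsilon\langle v,y\rangle/k$.

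Both states lead to a terminal state. The transitions are linear, with $\|\mu_hf\|\le\sqrt{m+1}\,\|f\|_\infty$, so this is a linear MDP of dimension $k+1$.

**Step (2): The hardness measure.** Consider the design that plays $a_0$, a uniform $a$, or $a=x$, each with probability $1/3$, and acts uniformly at step 2. The second moment of a uniform $a$ has nonzero eigenvalues $1/m$ and $1/k$. Hence $\Lambda_1^\circ\succeq I/(3k)$ on $\mathcal E_1$, with eigenvalue $1/3$ along $e_0$. Also $\Lambda_2^\circ\succeq\mathrm{diag}(\frac12,\frac p{6k}I)$. This gives $\kappa\ge\varepsilon^2/(6d)$.

A policy that avoids $a_0$ with probability $t$ has $\Delta(\pi)\ge t/2$ and $\|\mathbb E^\pi\phi_1\|^2_{(\Lambda_1^\circ)^{-1}}\le3+3kt^2$. Every policy has
$$\|\mathbb E^\pi\phi_2\|^2_{(\Lambda_2^\circ)^{-1}}\le1+\frac{3k}p\Big(\frac{64\varepsilon}{\sqrt k}+2p\Big)^2\lesssim1.$$
Therefore $\mathcal C\lesssim\varepsilon^{-2}+k\lesssim\varepsilon^{-2}$.

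**Step (3): The rare state is seldom visited.** Suppose that an algorithm contradicts the theorem. By truncating and padding, assume it plays exactly $T=\lfloor m^5/(1000p)\rfloor$ episodes.

Fix $y$, an index $i$, and the other coordinates of $x$. Let $\mathbb P_j$ be the law of the run when $x_i=j$, and $\mathbb P_0$ the law when the $i$-th indicator is deleted from the transition probability. Let $T_j$ count the episodes with $a_i=j$. Since $\mathrm{kl}(u,u')\le(u-u')^2/(u'(1-u'))$, we have
$$\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le\frac{2pm}{L^2}\mathbb E_0T_j.$$
For $f\in[0,1]$, the Hellinger triangle inequality gives $\sqrt{\mathbb E_jf}\le\sqrt{\mathbb E_0f}+\sqrt{\mathrm{KL}(\mathbb P_0,\mathbb P_j)}$. Using $\sum_jT_j\le T$,
$$\frac1m\sum_j\mathbb E_j\frac{T_j}T\le\frac2m+\frac{4Tp}{L^2}\le\frac3m.$$
Thus, for uniform $x$, the expected number of visits to the rare state is at most $4Tp/m\le k/250$.

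**Step (4): The signs cannot be learned.** Flipping $y_j$ contributes divergence $1/8$ for each play of $\pm e_j$ at the rare state, and $512\varepsilon^2/k^2$ for each visit to the common state. Averaged over $x,y,j$, the divergence is at most $1/2000+512T\varepsilon^2/k^2<0.07$. By Pinsker's and Jensen's inequalities, the average total variation distance is below $0.2$. Hence any estimate of a uniform $y$ has an expected fraction of wrong signs of at least $0.4$.

Now estimate $y$ by drawing $v$ from the output policy at the common state. Every policy reaches that state with probability at least $1/2$, and each wrong sign there costs $32\varepsilon/k$. An $\varepsilon$-optimal policy therefore has an expected fraction of wrong signs of at most $1/16$. Including the failure probability gives at most $1/8$, a contradiction. ∎

## C Proof of Theorem 3

We fix a round, so $n\ge B^{22}/\varepsilon$. Within a round, constants hidden in $\lesssim$ do not depend on $C_0$. They can therefore be absorbed by the factor $C_0$ in $B$, and we do so without comment. For a function $f$ of the state at step $h$, let $\|f\|_\Pi^2=\sup_\pi\mathbb E^\pi f(s_h)^2$.

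### C.1 Useful Lemmas

We use four standard facts.

**(F1)** Let $Z_1,\dots,Z_n$ be martingale differences with $|Z_j|\le c$, and let $v_t$ be the sum of the first $t$ conditional variances. For $x\ge\log n$, with probability $1-e^{-x}$, we have $|\sum_{j\le t}Z_j|\lesssim\sqrt{v_tx}+cx$ for all $t$. This is Freedman's (1975) inequality with a union bound over dyadic values of $v_t$.

**(F2)** Let $N$ be a seminorm, $g\sim\mathcal N(0,I)$ and $L_N=\max_{\|x\|\le1}N(x)$. For $q\ge1$,
$$(\mathbb EN(g)^q)^{1/q}\asymp\mathbb EN(g)+L_N\sqrt q.$$
The upper bound is Gaussian concentration. The lower bound uses Jensen's inequality and $N\ge|\langle u,\cdot\rangle|$ for some $u$ of length $L_N$.

**(F3)** Suppose $\Pr[|\langle v,Y\rangle|>t]\le2e^{-t^2/16}$ for all unit $v$ and all $t>0$. Then $N(Y)\lesssim\mathbb EN(g)+L_N\sqrt\lambda$ with probability $1-e^{-\lambda}$. This is Talagrand's comparison inequality (Vershynin 2018, Theorems 8.5.5 and 8.6.1).

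**(F4)** Let $U_h=\max_aQ_h$, $U_{H+1}=0$ and $e_h=Q_h-\rho_h-P_hU_{h+1}$ for rewards $\rho_h$. By telescoping, $U_h(s)\ge\mathbb E^\pi[\sum_{k\ge h}(\rho_k+e_k)\mid s_h=s]$, with equality for the greedy policy. Consequently, if $\sup_\pi\sum_h\mathbb E^\pi|e_h|\le\eta$, then $U_1(s_1)$ is within $\eta$ of the optimal value for $\rho$, and the greedy policy is $2\eta$-optimal.

Let $\mathcal F$ contain the following functions:

- all value functions of the forms used in (3), (4), (8) and for $\bar V$, with arbitrary parameters of size at most a fixed power of $n$;
- the functions $V^z_h-\bar V_h$, $\bar V_h^2$ and $(\bar V_h-V_h^*)^2$ built from them.

This class does not depend on the data. Each member has $O(d^2)$ parameters and is $1/2$-Hölder in them, with constant $n^{O(1)}$. Hence $\mathcal F$ has an $n^{-10}$-net in sup norm of log-size $O(\ell)$. Since $\|S_h\|$ grows by at most $\|S_h\|^{1/2}$ per episode, $\|S_h\|\le(n+1)^2$ and $\|\phi_h^j\|/\omega_h^j\le n$. In particular $\|M_hf\|\le n^2\|f\|_\infty$, and all functions used below belong to $\mathcal F$.

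**Lemma 4.** *Let $v=\sum_{j<t}\mathbb E^{\pi_j}f(s_{h+1})^2\le n\|f\|_\Pi^2$ and $\hat v=\sum_{j<t}f(s_{h+1}^j)^2$, where $\pi_j$ are the exploration policies. Let $c=1+\|f\|_\infty$. With probability $1-O(e^{-\lambda})$, for all $h$, $t\le n+1$ and $f\in\mathcal F$:*

1. $\|M_hf-\mu_hf\|_{S_h}\lesssim\sqrt{\ell v}+\ell\|f\|_\infty+1/n$;
2. $\hat v+\ell c^2\asymp v+\ell c^2$;
3. *at the end of exploration,* $\|O_hf-\mu_hf\|_{G_h}\lesssim c\sqrt\ell$ *and* $\|G_h^{-1}\sum_j\phi_h^jr_h^j-\theta_h\|_{G_h}\lesssim\sqrt\ell$.

*Proof.* Let $\eta_j=f(s_{h+1}^j)-P_hf(s_h^j,a_h^j)$. Then
$$\|M_hf-\mu_hf\|_{S_h}\le\|\mu_hf\|+\sup_{\|u\|_{S_h}\le1}\sum_{j<t}\frac{\langle u,\phi_h^j\rangle}{\omega_h^j}\eta_j .$$
Since $S_h$ increases over time, every such $u$ satisfies $\|u\|\le1$ and $|\langle u,\phi_h^j\rangle|\le\omega_h^j$. So clipping the coefficients of $\eta_j$ to $[-1,1]$ changes nothing.

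For fixed $u$ and $f$, the clipped terms are martingale differences across episodes. They are bounded by $2\|f\|_\infty$, and their total conditional variance is at most $v$. We apply (F1) on $n^{-10}$-nets of the unit ball and of $\mathcal F$. The coefficients are $n$-Lipschitz in $u$, so the discretization error is at most $1/n$. This proves item 1.

Item 2 is (F1) applied to $f^2$ on the net. For item 3, we use the bound of Abbasi-Yadkori, Pál, and Szepesvári (2011): for $c$-sub-Gaussian noise, $\|\sum_j\phi_h^j\eta_j\|^2_{G_h^{-1}}\le c^2(\log\det G_h+2x)$ with probability $1-e^{-x}$. We apply it on the net and to the reward noise. The ridge bias is at most $c\sqrt d$. ∎

**Lemma 5.** *With probability $1-O(e^{-\lambda})$, Lemma 4 holds and every policy satisfies*
$$\sum_h\mathbb E^\pi\omega_h\le\frac{B^3}n,\qquad\sum_h\mathbb E^\pi|\phi_h|^2\le\frac{B^6}n.\tag{12}$$

*Proof.* Consider episode $t$. Let $\rho_h\in[0,1/H]$ be the first term in (3), and let $u_t=U_1(s_1)$. By items 1 and 2 of Lemma 4 and the choice of $C_1$,
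$$\min\{1,\rho_h+P_hU_{h+1}\}\le Q_h\le\rho_h+P_hU_{h+1}+2\beta_h\omega_h .$$
The left inequality gives $\sup_\pi\sum_h\mathbb E^\pi\rho_h\le u_t$ by backward induction. It also gives $U_h(s)\ge P_hU_{h+1}(s,a)$ for every $a$. Therefore $\|U_h\|_\Pi^2\le\sup_\pi\mathbb E^\pi U_h(s_h)\le u_t$, and $\beta_h\lesssim\sqrt{\ell nu_t}+\ell$ by item 2. The right inequality and (F4) then yield
$$u_t\lesssim(\sqrt{\ell nu_t}+\ell)\,x_t,\qquad x_t=\sum_h\mathbb E^{\pi_t}\big[\omega_h+\|\phi_h\|^2_{G_h^{-1}}\big].$$
Hence $u_t\lesssim\ell nx_t^2+\ell x_t$.

In episode $t$, $\log\det S_h$ increases by $\log(1+\omega_h^t)\ge\omega_h^t/2$, and $\log\det G_h$ increases by at least $\|\phi_h^t\|^2_{G_h^{-1}}/2$. Both log-determinants end at $O(d\log n)$. By (F1), $\sum_tx_t\lesssim H\ell$.

Thus some $t$ has $x_t\lesssim H\ell/n$, and so $2Hu_t\lesssim H^3\ell^3/n$. The matrices only increase afterwards, and $|\phi|^2=B^3\|\phi\|^2_{G_h^{-1}}$. This gives (12). ∎

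From now on we work on the event of Lemma 5.

**Lemma 6.** *We have $\|w^0-\bar w\|_R\le1$ and $\|\bar V_h-V_h^*\|_\Pi^2\le B^6/n$. Wherever $|\phi|^2\le b$, the numbers $\bar\sigma_h^2$, $\sigma_h^2$ and $1+\mathrm{Var}(\bar V_{h+1}\mid s,a)$ are within a factor 2 of each other.*

*Proof.* Item 3 of Lemma 4 gives $\sum_h\|w_h^0-\bar w_h\|_{G_h}^2\lesssim H^3\ell$, which proves the first claim. Clipping does not increase the distance to $Q_h^*$, so
$$|\bar V_h-V_h^*|\le\max_a\big\{\|w_h^0-\bar w_h\|_{R_h}|\phi|+P_h|\bar V_{h+1}-V_{h+1}^*|\big\}.$$
Unroll this along the maximizing policy $\pi'$ and apply Cauchy–Schwarz. We get $|\bar V_h-V_h^*|^2(s)\le\mathbb E^{\pi'}[\sum_{k\ge h}|\phi_k|^2\mid s_h=s]$. The second claim follows from (12), applied to any policy that switches to $\pi'$ at step $h$.

Now let $|\phi|^2\le b$, so that $\|\phi\|_{G_h^{-1}}\le B^{-9}$. Item 3 shows that $\bar\sigma_h^2$ is within $1/B$ of $1+\mathrm{Var}(\bar V_{h+1}\mid s,a)$. For $f=(\bar V_{h+1}-V_{h+1}^*)^2$, item 2 gives
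$$\|O_hf\|^2_{G_h}\le\hat v\lesssim H^2B^6+\ell H^4.$$
With item 3, $\|\mu_hf\|_{G_h}\le B^4$, and so $P_hf(s,a)\le B^{-5}$. The conditional standard deviations of $\bar V_{h+1}$ and $V_{h+1}^*$ therefore differ by at most $B^{-2}$. ∎

### C.2 Accuracy of the Planning Oracle

**Lemma 7.** *For every $z$ with $\|z-\bar w\|_R\le2B$, we have $|V_1^z(s_1)-J(\theta+z-\bar w)|\le B^{10}/n$. The greedy policy $\hat\pi$ of $Q^z$ satisfies $\Delta_{\theta+z-\bar w}(\hat\pi)\le2B^{10}/n$.*

*Proof.* Let $x=z-\bar w$, $f_h=|V_h^z-V_h^*|\le2H$ and $c_h=\|(M_h-\mu_h)(V_{h+1}^z-\bar V_{h+1})\|_{S_h}$. Let $y_h$ be the expression in (4) before clipping. Then
$$|y_h-\langle\phi,\theta_h+x_h\rangle-P_hV_{h+1}^z|\le c_h\omega_h,\qquad|y_h-Q_h^*|\le\|x_h\|_{R_h}|\phi|+c_h\omega_h+P_hf_{h+1}.\tag{13}$$

**Step (1): $c_h\le B^5$ for all $h$.** We have $c_H=0$. Assume the claim for all $k\ge h$. Unroll the second inequality of (13) as in Lemma 6, and use $\min\{2H,u+u'\}^2\le2u^2+4Hu'$. For some policy $\pi'$,
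$$f_h(s)^2\le\mathbb E^{\pi'}\Big[\sum_{k\ge h}\big(8B^2|\phi_k|^2+4HB^5\omega_k\big)\,\Big|\,s_h=s\Big].$$
By (12), $\|f_h\|_\Pi^2\le12HB^8/n$. Lemmas 4 and 6 now give $c_{h-1}\lesssim\sqrt{\ell H}B^4+\ell H$, so $c_{h-1}\le B^5$.

**Step (2): The Bellman error.** Since $Q_h^*\in[0,H]$, clipping moves $y_h$ by at most $(|y_h-Q_h^*|-1)_+$. By (13) and $(u-1)_+\le u^2/4$, the Bellman error of $Q^z$ for the reward $\langle\phi,\theta_h+x_h\rangle$ satisfies
$$|e_h|\le2B^5\omega_h+2B^2|\phi|^2+\tfrac12P_hf_{h+1}^2 .$$
Under any policy its expected sum is at most $(4+6H^2)B^8/n\le B^{10}/n$. Apply (F4). ∎

### C.3 Analysis of the Policy Selection Strategy

In this subsection we fix a stage with $\|z-\bar w\|_R\le B$. We change coordinates by $x\mapsto R^{1/2}x$ and $\phi\mapsto R_h^{-1/2}\phi$, so that $R=I$. Let $\Phi=\psi^{-2}$.

**Lemma 8.** *On positive definite matrices, $\Phi$ is nondecreasing, homogeneous of degree one and concave. Moreover, $\nabla\log\Phi=\Xi\succeq0$ and $\mathrm{tr}(\Xi\Lambda)=1$. For $\Lambda\succeq I$ and $E\succeq0$,*
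$$\Phi(\Lambda+E)\ge\Phi(\Lambda)\big(1+\mathrm{tr}(\Xi(\Lambda)E)-B^2\|E\|^2\big).\tag{14}$$

*Proof.* Any two positive definite matrices can be diagonalized by the same congruence. Along the segment joining them we may therefore write $X=T(u_ig_i)_{i\le D}$. Here $T$ is fixed, $g$ is standard Gaussian, and $u_i=l_i^{-1/2}$ with $l_i$ affine along the segment.

The map $u\mapsto\mathbb EF(T(u_ig_i)_i)^q$ is convex and even in each coordinate, hence nondecreasing on the positive orthant. Since $l^{-1/2}$ is convex and decreasing, $\psi^q$ is convex and nonincreasing in $\Lambda$. (Katz-Samuels et al. (2020) prove convexity of the Gaussian width for diagonal designs.) Thus $\Phi$ is positive, homogeneous of degree one and quasi-concave, which implies concavity.

Next,
$$\log\psi^q=\log\int F(x)^qe^{-x^\top\Lambda x/2}dx+\tfrac12\log\det\Lambda+\text{const}.$$
Differentiating gives $\nabla\log\Phi=\Xi$. Monotonicity gives $\Xi\succeq0$, and homogeneity gives $\mathrm{tr}(\Xi\Lambda)=1$.

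Let $\tilde{\mathbb E}$ denote expectation under the law of $X$ reweighted by $F^q$. The second derivative of $\log\Phi$ in direction $E$ is at least $-\frac1{2q}\tilde{\mathbb E}(X^\top EX)^2$. Because $F$ is homogeneous, polar coordinates show that $X^\top\Lambda X$ is $\chi^2_{D+q}$ under this law. For $\Lambda\succeq I$, the second derivative is therefore at least $-(D+q+2)^2\|E\|^2$. Taylor's theorem and $e^u\ge1+u$ give (14). ∎

**Lemma 9.** *Let $\Lambda\succeq I$. In time $2^{O(q)}\mathrm{poly}(n,A)$, with failure probability at most $e^{-\lambda}/n$, we can estimate $\psi(\Lambda)$ within a factor 2 and $\Xi(\Lambda)$ within $B^{-7}$ in operator norm.*

*Proof.* We first evaluate $F(x)$ for $x\ne0$. Let $v=\theta+z-\bar w$ and $\mathcal D(x)=J(v+x)+J(v-x)-2J(v)$. For $\|x\|\le B$, Lemma 7 shows that $(V_1^{z+x}+V_1^{z-x}-2V_1^z)(s_1)$ approximates $\mathcal D(x)$ within $a\gamma$, where $a=2B^{-12}$.

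Scan $t=(1+B^{-10})^i\|x\|/B$ for $i=0,1,\dots$, and return the first $t$ at which the approximation of $\mathcal D(x/t)$ is at most $\gamma$. The function $\mathcal D$ is convex with $\mathcal D(0)=0$. By (5), an accepted $t$ has $F(x)\le(1+a)t$, and every $t\ge F(x)/(1-a)$ is accepted. So the output $\tilde F(x)$ has relative error at most $3B^{-10}$. By (12), $F(x)\le\|x\|/\varepsilon$, so the scan has polynomial length.

Replacing $F$ by $\tilde F$ changes the weights in (7) by factors $1\pm O(qB^{-10})$. Since $\tilde{\mathbb E}\|X\|^2\le D+q$, this changes $\Xi$ by $O(B^{-9})$.

By (F2) and polar coordinates, $\tilde F(X)^q$ and each entry of $\tilde F(X)^qXX^\top$ have second moment at most $2^{O(q)}B^2\psi^{2q}$. A median of means with $2^{O(q)}\mathrm{poly}(B)$ draws estimates all their expectations within $B^{-10}\psi^q$, with the required probability. Substituting these estimates in (7) adds an error of $O(B^{-9})$. ∎

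Let $\bar\Lambda(\nu)$ have blocks $\mathbb E^\nu[\alpha_h\phi_h\phi_h^\top]$, and let $\mathcal L$ be the closure of the set of these matrices. Let $\Phi^*=\max_{\bar\Lambda\in\mathcal L}\Phi(R+n\bar\Lambda)$.

**Lemma 10.** *With probability $1-O(e^{-\lambda})$, step (b) ends with $\Phi(\Lambda)\ge\Phi^*/3$.*

*Proof.* Let $\Lambda_t,\Phi_t,\Xi_t$ be the values before episode $t$, and let $E_t=\Lambda_{t+1}-\Lambda_t$. Write $\mathbb E_t$ for expectation given the past and $\pi_t$. The cutoff in $\alpha$, (12) and Lemma 8 give
$$\|E_t\|\le b,\qquad\mathrm{tr}E_t\le Hb,\qquad\mathbb E_t\,\mathrm{tr}E_t\le B^6/n,\qquad\mathrm{tr}\,\Xi_t\le1.\tag{15}$$

**Step (1): The policy $\pi_t$ is nearly optimal.** Suppose the estimate of $\Xi_t$ is accurate as in Lemma 9. Consider the reward $\rho_h=\alpha_h\phi^\top(\Xi_t)_h\phi$, which satisfies $0\le\rho_h\le\min\{b,|\phi|^2\}$. The value $\rho_h+P_hU_{h+1}$ lies in the clipping interval of (8). Hence the Bellman error is at most $B^{-7}|\phi|^2+c_h\omega_h$, where $c_h=\|(M_h-\mu_h)U_{h+1}\|_{S_h}$ is measured in the original coordinates.

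We claim $c_h\le B^{-4}$. If this holds at all later steps, (F4) and (12) give $\sup_\pi\mathbb E^\pi U_{h+1}\le2B^6/n$, so $\|U_{h+1}\|_\Pi^2\le2HbB^6/n$. By Lemma 4,
$$c_h\lesssim\sqrt{\ell Hb}\,B^3+\ell Hb+1/n\lesssim B^{-4.5},$$
which closes the induction. The total Bellman error is thus at most $2/(Bn)$. By (F4), $\pi_t$ is $4/(Bn)$-optimal for $\rho$.

**Step (2): The drift.** Let $\bar\Lambda$ attain $\Phi^*$. Concavity and homogeneity give
$$\Phi^*\le\Phi_t\,\mathrm{tr}\big(\Xi_t(I+n\bar\Lambda)\big)\le\Phi_t\big(1+n\,\mathrm{tr}(\Xi_t\bar\Lambda)\big).$$
Moreover, $\mathrm{tr}(\Xi_t\bar\Lambda)$ is at most the optimal value for $\rho$. Let $Z_t=\mathrm{tr}(\Xi_tE_t)-B^2b\,\mathrm{tr}E_t$. By (14), (15) and Step (1),
$$\Phi_{t+1}-\Phi_t\ge\Phi_tZ_t,\qquad\mathbb E_tZ_t\ge\frac1n\Big(\frac{\Phi^*}{\Phi_t}-1-\frac5B\Big).$$

**Step (3): Concentration.** Let $y_t=\min\{1,\Phi_t/\Phi^*\}$. By (15), $|Z_t|\le Hb$ and $\sum_t\mathbb E_tZ_t^2\le HbB^6\le B^{-9}$. So (F1) gives $\sum_ty_t(Z_t-\mathbb E_tZ_t)\ge-1/B$. If $\Phi_{n+1}<\Phi^*/3$, then $y_t=\Phi_t/\Phi^*<1/3$ for all $t$, and
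$$\frac{\Phi_{n+1}}{\Phi^*}\ge\sum_ty_tZ_t\ge1-\frac{1+5/B}3-\frac1B>\frac13 .$$
This is a contradiction. ∎

**Lemma 11.** *With probability $1-O(e^{-\lambda})$, the estimate $z'$ produced by step (d), if that step is run, satisfies $F(z'-\bar w)\lesssim\sqrt{\lambda/q}\,\psi(\Lambda)$.*

*Proof.* By (15) and (F1), every entry of $\Lambda$ and of $\hat\Lambda$ is within $B^{-2}$ of the corresponding entry of $I+\sum_t\bar\Lambda(\pi_t)$. Hence $\hat\Lambda\succeq\Lambda-I/2\succeq\Lambda/2$. Write
$$z'-\bar w=\hat\Lambda^{-1}(w^0-\bar w)+\xi,\qquad\xi_h=\hat\Lambda_h^{-1}\sum_j\alpha_h^j\phi_h^j\eta_h^j,$$
where $\eta_h^j$ is the regression target in (9) minus its conditional mean. By Lemma 6, the first term has $\Lambda$-norm at most $\sqrt2$.

Condition on everything before the replay, and let $\xi_h'=\xi_h\mathbf 1[\hat\Lambda_h\succeq\Lambda_h/2]$. Reveal the $n$ replayed episodes one step at a time. Given everything up to the actions at step $h$, the matrix $\hat\Lambda_h$ is known and the $\eta_h^j$ are independent.

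Fix $u$ with $\|u\|_{\Lambda^{-1}}\le B$. The coefficient $a_j$ of $\eta_h^j$ in $\langle u_h,\xi_h'\rangle$ satisfies $|a_j|\le B\sqrt{2b}\le1/H$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and Lemma 6,
$$\log\mathbb E\big[e^{\langle u_h,\xi_h'\rangle}\mid\text{past}\big]\le\sum_ja_j^2\big(\tfrac12+\mathrm{Var}(\bar V_{h+1}\mid s_h^j,a_h^j)\big)\le2\sum_ja_j^2(\bar\sigma_h^j)^2\le4\|u_h\|^2_{\Lambda_h^{-1}} .$$

Iterating over $h$ and applying Chernoff's bound, $Y=\Lambda^{1/2}\xi'$ satisfies $\Pr[|\langle v,Y\rangle|>t]\le2e^{-t^2/16}$ for unit $v$ and $t\le8B$. A $1/2$-net of the sphere gives $\Pr[\|Y\|>2B]\le2\cdot5^De^{-B^2/16}\le e^{-\lambda}$.

The vector $Y\mathbf 1[\|Y\|\le2B]$ meets the hypothesis of (F3) for all $t$. With $N(x)=F(\Lambda^{-1/2}x)$, we obtain $F(z'-\bar w)\lesssim\mathbb EN(g)+L_N\sqrt\lambda$. Now apply (F2). ∎

### C.4 Obtaining Theorem 3

We assume that the events of the lemmas hold, and bound their failure probability at the end.

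**Step (1): Correctness.** We show that each stage begins with
$$F_{\theta,\gamma}(z-\bar w)\le\tfrac14,\qquad\|z-\bar w\|_R\le B.\tag{16}$$
In the first stage, $\gamma\ge1$, $\|w^0-\bar w\|_R\le1$ and $\|\phi^\pi\|_{R^{-1}}\le B^3/\sqrt n$ by (12). So (16) holds.

Assume (16), and let $v=\theta+z-\bar w$. Then $|\langle\phi^\pi-\phi^{\pi^*},v-\theta\rangle|\le(\Delta(\pi)+\gamma)/4$ for every $\pi$. In particular $\Delta_v(\pi^*)\le\gamma/4$, and
$$\tfrac34\Delta(\pi)-\tfrac\gamma4\le\Delta_v(\pi)\le\tfrac54\Delta(\pi)+\tfrac\gamma2.\tag{17}$$
Hence $F_{v,\gamma}$ and $F_{\theta,\gamma}$ are within a factor 2 of each other.

If the test in step (c) passes, Lemmas 9 and 11 and the choice of $c_0$ give $F(z'-\bar w)\le1/16$. Since $F_{\theta,\gamma/2}\le2F_{\theta,\gamma}\le4F$ and $\|\cdot\|_R\le BF$, (16) holds for $z'$ and $\gamma/2$.

After the last stage, (17) holds with $\gamma=\varepsilon$. Lemma 7 gives $\Delta_v(\hat\pi)\le\varepsilon/2$, and so $\Delta(\hat\pi)\le\varepsilon$.

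**Step (2): A condition for passing every test.** Since $\gamma\ge2\varepsilon$, we have $F_{\theta,\gamma}\le F_*$, and therefore $F\le2F_*+\|\cdot\|_R/B$. Take any $\bar\Lambda\in\mathcal L$, and let $\Lambda^*=R+n\bar\Lambda$ and $X\sim\mathcal N(0,(\Lambda^*)^{-1})$. By Lemma 10,
$$\psi(\Lambda)\le\sqrt3\,\psi(\Lambda^*)\lesssim(\mathbb EF_*(X)^q)^{1/q}+\sqrt{D+q}/B .$$
The last term is $O(\sqrt{q/\lambda}/C_0)$. Thus every test of the round passes if, for a small absolute constant $c>0$,
$$(\mathbb EF_*(X)^q)^{1/q}\le c\sqrt{q/\lambda}.\tag{18}$$

**Step (3): The instance-dependent bound.** Let $n\ge2B^{22}/\kappa$. For a feature $\phi\in\mathcal E_h$ and any $\kappa'<\kappa$, some design satisfies $\phi\phi^\top\preceq\mathbb E^\nu[\phi_h\phi_h^\top]/\kappa'$. By (12), $|\phi|^2\le B^6/(n\kappa)\le b/2$. So the cutoff is almost surely inactive, and Lemma 6 gives $\bar\Lambda(\nu)\succeq\Lambda(\nu)/2$ for every design.

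Let $\nu$ be the equal mixture of near-minimizers for $\Gamma$ and $W$, and take $\bar\Lambda=\bar\Lambda(\nu)$. The seminorm $F_*$ depends only on the projection of $X$ onto $\bigoplus_h\mathcal E_h$, whose covariance is at most $(2/n)\Lambda(\nu)^{-1}$. The mean of a seminorm of a centered Gaussian is monotone in the covariance. By (F2),
$$(\mathbb EF_*(X)^q)^{2/q}\lesssim(W+q\Gamma)/n .$$
Hence (18) holds once $n$ also exceeds a constant times $\Gamma\lambda+(\lambda/q)W$.

**Step (4): The worst-case bound.** Since $V_h^*(s)\ge P_hV_{h+1}^*(s,a)\ge0$, every policy satisfies
$$\sum_h\mathbb E^\pi\sigma_h^2\le H+\sum_h\mathbb E^\pi\big[(V_h^*)^2-(P_hV_{h+1}^*)^2\big]\le H+2H\sum_h\mathbb E^\pi[V_h^*-P_hV_{h+1}^*]\le3H^2 .$$
Let $\bar\Lambda$ maximize $\log\det(R+n\bar\Lambda)$ over the convex set $\mathcal L$. First-order optimality gives $\sum_h\mathbb E^\pi[\alpha_h\|\phi_h\|^2_{(\Lambda_h^*)^{-1}}]\le D/n$ for all $\pi$.

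On $\{|\phi_h|^2\le b/2\}$ we have $1/\alpha_h\le2\sigma_h^2$, and we apply Cauchy–Schwarz. On the complement we use $\|\phi_h\|_{(\Lambda_h^*)^{-1}}\le\sqrt{2/b}\,|\phi_h|^2$ and (12). This gives
$$\sum_h\mathbb E^\pi\|\phi_h\|_{(\Lambda_h^*)^{-1}}\le\sqrt{6dH^3/n}+\sqrt2B^{14}/n=:\zeta .$$
Therefore $F_*(X)\le(2\zeta/\varepsilon)\max_h\|X_h\|_{\Lambda_h^*}$. The maximum has $L^q$ norm $O(\sqrt{d+\log H+q})$. The second term of $\zeta$ is negligible because $n\ge B^{22}/\varepsilon$. Hence (18) holds once $n$ exceeds a constant times $(\lambda/q)\,dH^3(d+\log H+q)/\varepsilon^2$.

**Step (5): Totals.** By Step (4), PVID stops at some $n\le\mathrm{poly}(d,H,\lambda,1/\varepsilon)$. So $B^{22}$ is polynomial in $d,H,\log\frac1\varepsilon,\log\frac1\delta$ in every round reached. A round uses at most $(2K+1)n$ episodes and $n$ doubles, so Steps (3) and (4) give (10) and (11). The running time follows from Lemma 9.

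Finally, there are $O(\log(4dH\lambda/\varepsilon))$ rounds, and each fails with probability $O(Ke^{-\lambda})$. For $C_2$ large enough, the total is at most $\delta$. ∎
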